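# The Marginal Problem for Quantum Processes: NEXP-Complete for Unitaries, qq-QAM-Complete for Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Classical shadows estimate all two-qubit reduced processes of an $n$-qubit device to precision $\epsilon$ from $O(\epsilon^{-2}\log n)$ runs. We determine the worst-case complexity of deciding whether such estimates fit a single global process. For unitary processes the problem is NEXP-complete at precision $n^{-\gamma}$, for every fixed $\gamma>0$. It stays hard when the data are promised to come from a unital channel and the negative instances admit no unitary explanation even with a finite, maximally mixed bath. For general channels the problem at inverse-polynomial precision is complete for qq-QAM, a subclass of PSPACE. Two consequences follow for shadow process tomography. Unitary consistency is unconditionally outside NP at a precision reached with polylogarithmically many runs. Unless EXP = NEXP, no deterministic exponential-time post-processing of polynomially many runs can, for every unitary device, return a unitary that matches its reduced processes to precision $n^{-\gamma}/2$.

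## I. Introduction

Classical shadows [1] make the local behavior of a large quantum device cheap to measure. Levy, Luo and Clark [2], and independently Kunjummen et al. [3], extended them from states to processes. The ShadowQPT protocol of Ref. [2] learns all reduced processes of fixed size from a number of runs logarithmic in $n$.

The resulting estimate is usually not a physical process. Reference [2] therefore projects it toward the set of channels, or purifies it when the device should be unitary. These steps greatly improve the experiments, but they act on exponentially large matrices. We ask whether this cost can be avoided when the global model only has to reproduce the local data.

For states, this is the quantum marginal problem. It is QMA-complete [4,5], already for two-qubit marginals [6]. Requiring a pure global state does not make it harder [6,7]. Related questions for shadows of states are treated in Ref. [8].

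Marginal problems for channels were formulated in Refs. [9,10], and efficient reconstruction is possible under structural assumptions [11]. We know of no earlier classification of their complexity. The closest hardness result is that recognizing a mixed-unitary channel from its *entire* Choi matrix is NP-hard [12]. It is also known that quantum proofs with nonnegative amplitudes can reach NEXP [13].

We show that unitarity has the same power, even when only two-qubit data are available. Those data are an explicit list of $O(n^2)$ numbers, each linear in the channel and measurable with one use of the device per run.

In Section II, we state the two classification theorems. In Section III, we derive their consequences for post-processing. In Section IV, we introduce the main tool: a version of Kitaev's history state [15] that is itself the Choi state of a unitary. We conclude in Section V. The appendices complete the proofs.

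## II. Complexity Analysis of Reduced Processes

The normalized Choi state $\rho_{\mathcal E}$ of an $n$-qubit channel lives on $n$ *sites*, each consisting of an input qubit and an output qubit. As in Ref. [2], a two-qubit reduced process is a two-site marginal of $\rho_{\mathcal E}$. Operationally, the other inputs are maximally mixed and the other outputs are discarded.

The *data* $\mu(\mathcal E)$ list the expectations in $\rho_{\mathcal E}$ of all Pauli strings supported on at most two sites. Distances between data vectors are in the maximum norm. By Theorem II.1 of Ref. [2], $O(\epsilon^{-2}\log n)$ runs estimate $\mu(\mathcal E)$ to distance $\epsilon$ with high probability.

The *consistency problem* for a class of channels takes a rational vector $\nu$ with entries in $[-1,1]$ and thresholds with $\beta-\alpha\ge1/\mathrm{poly}(n)$. It asks whether some channel in the class has data within $\alpha$ of $\nu$, or all have data at distance at least $\beta$.

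A *finite-bath channel* has the form
$$\mathcal E(\sigma)=\mathrm{tr}_B\big[U(\sigma\otimes I_D/D)U^\dagger\big],$$
with $U$ unitary and $D$ any finite dimension. These channels are factorizable in the sense of Ref. [23]. They include all unitary channels, and their closure includes all mixtures of unitary channels.

**Theorem II.1.** *Fix $\gamma>0$. Let $\nu$ be promised to lie within $2^{-n}$ of the data of a unital channel. It is NEXP-hard to distinguish the following cases:*

- *$\nu$ is within $2^{-n}$ of the data of an $n$-qubit unitary.*
- *$\nu$ is at distance at least $n^{-\gamma}$ from the data of every finite-bath channel.*

*The consistency problems for unitary channels and for mixed-unitary channels are NEXP-complete.*

In the class qq-QAM [14], a verifier sends halves of EPR pairs to a prover, receives a quantum message, and runs a polynomial-time test. It satisfies QMA ⊆ qq-QAM ⊆ PSPACE.

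**Theorem II.2.** *The consistency problem for general channels is qq-QAM-complete. Hardness holds with $\alpha=2^{-n^{\Omega(1)}}$ and some $\beta=1/\mathrm{poly}(n)$.*

Both theorems use polynomial-time many-one reductions. With the results for states, they give the following picture at inverse-polynomial precision.

| Constraint on the normalized Choi matrix | Complexity |
|---|---|
| Positive | QMA-complete [4–6] |
| Positive and rank one | QMA-complete [6,7] |
| Positive and trace preserving | qq-QAM-complete |
| Positive, rank one and trace preserving | NEXP-complete |

For general and mixed-unitary channels, two is the smallest hard locality. One-qubit data can be fitted qubit by qubit with a product channel.

Theorem II.1 is proved in Section IV and Appendices A–C. Theorem II.2 is proved in Appendix D.

## III. Consequences for Shadow Post-processing

The first consequence needs no complexity assumption.

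**Corollary III.1.** *For some constant $K$, unitary consistency with $\alpha=2^{-n}$ and $\beta=(\log_2 n)^{-K}$ is not in NP. ShadowQPT reaches this precision with $O(\log^{2K+1}n)$ runs.*

*Proof.* By the nondeterministic time hierarchy theorem [26], some $L\in\mathrm{NEXP}$ lies outside $\mathrm{NTIME}(2^{O(N)})$, where $N$ is the input length. Theorem C.1 reduces $L$ to instances on $\mathrm{poly}(N)$ qubits with $\beta=N^{-K}$ and soundness against finite baths. Add idle qubits until $n=2^N$. They can only act as additional bath, so soundness is unchanged. An NP algorithm would put $L$ in $\mathrm{NTIME}(2^{O(N)})$. ∎

The second consequence concerns purification. Keeping the leading eigenvector of a Choi estimate gives a rank-one map, but generally not a unitary. One might hope to repair this with further operations on the full matrix.

**Corollary III.2.** *Fix $\gamma>0$. Suppose a deterministic algorithm reads a record of $\mathrm{poly}(n)$ bits and outputs an $n$-qubit unitary in time $2^{\mathrm{poly}(n)}$. Suppose that for every unitary $U$, some record produces an output whose data are within $n^{-\gamma}/2$ of those of $U$. Then EXP = NEXP.*

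*Proof.* Given an instance of Theorem II.1, run the algorithm on every record and compare the data of each output with $\nu$. This decides the instance in exponential time. ∎

The record may come from any measurement protocol. With unlimited computation, $O(n^{2\gamma}\log n)$ runs suffice for this task, by a search over unitaries. If a general channel is an acceptable output, a semidefinite program finds one from the same runs in time $2^{O(n)}$.

## IV. A Clock Construction for Unitary Processes

Let $\tau$ be the normalized trace. Write $\langle A,B\rangle=\tau(A^\dagger B)$, $\|A\|^2=\langle A,A\rangle$ and $\|A\|_1=\tau|A|$. For matrix-valued functions, these expressions include a uniform average over the argument.

We identify a site with the $2\times2$ matrices, with orthonormal basis $|I\rangle,|X\rangle,|Y\rangle,|Z\rangle$. A channel with Kraus operators $K_e$ then has Choi state $\sum_e|K_e\rangle\langle K_e|$. A unitary on system and bath is a unit vector, and its marginal on the system sites is the Choi state of the induced channel.

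### A. Histories

A *table* is a function $a$ from $\{0,1\}^m$ to matrices on the bath. We identify it with the operator $\sum_p|p\rangle\langle p|\otimes a(p)$. An $m$-qubit gate acts on a table as it would on a vector of amplitudes.

A one-qubit operator acts on tables through a single site. Indeed, represent $X$ by $A\mapsto XAX$ and $Z$ by $A\mapsto ZA$. These are anticommuting Hermitian unitaries on the site, and they preserve its diagonal subspace.

Call a gate *elementary* if it is real orthogonal and is a sum of at most two one-qubit operators. Given elementary gates $W_1,\dots,W_T$, add $T$ clock qubits and define
$$\gamma_{2j-1}=Z_1\cdots Z_{j-1}X_j,\qquad \gamma_{2j}=Z_1\cdots Z_{j-1}Y_j .$$
Put $a_j=W_j\cdots W_1a$, $b_{2j-1}=a_{j-1}$ and $b_{2j}=a_j$. The *history* of $a$ is
$$\mathrm{Hist}(a)=\frac1{\sqrt{2T}}\sum_{t=1}^{2T}\gamma_t\otimes b_t. \tag{1}$$

As vectors, the strings $\gamma_t$ form a unary clock. As operators they anticommute, which we use as in Tsirelson's construction [16]:
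$$\mathrm{Hist}(a)^\dagger\mathrm{Hist}(a)=\frac1{2T}\Big[\sum_tI\otimes b_t^\dagger b_t+\sum_{s<t}\gamma_s\gamma_t\otimes(b_s^\dagger b_t-b_t^\dagger b_s)\Big]. \tag{2}$$

**Lemma IV.1.** *There is a sum $H$ of $O(T+m)$ bounded positive two-site terms whose kernel is the space of histories and whose nonzero eigenvalues are at least $T^{-2}$.*

*Proof.* Penalize each of the following with a projector:

- $X$ or $Y$ on a table site;
- $I$ on the first clock site, or $Z$ on the last;
- an adjacent clock pair outside $\{ZZ,ZX,ZY,XI,YI,II\}$.

The common kernel consists of the vectors (1) with arbitrary tables $b_t$. Add the positive terms
$$|X\rangle\langle X|_j+|Y\rangle\langle Y|_j-|Y\rangle\langle X|_j\otimes W_j-|X\rangle\langle Y|_j\otimes W_j^\dagger$$
and $(|YI\rangle-|ZX\rangle)(\langle YI|-\langle ZX|)_{j,j+1}$. They are sums of operators on at most two sites, because $W_j$ is elementary. This is the sense in which the terms of $H$ are two-site.

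The added terms preserve the common kernel above. On it, their total expectation is
$$\frac1{2T}\Big[\sum_j\|b_{2j}-W_jb_{2j-1}\|^2+\sum_{j<T}\|b_{2j+1}-b_{2j}\|^2\Big].$$
After a unitary change of variables, this is the Laplacian of a path on $2T$ vertices. Its gap is $4\sin^2(\pi/4T)\ge T^{-2}$. On the orthogonal complement, $H\ge1$. ∎

### B. Making a history physical

A *flat table* takes values in the unit sphere of a real Euclidean space. We write $a^e$ for its coordinates. Its marginals are those of the $m$-qubit state $\sum_e|a^e\rangle\langle a^e|$. A *basic gate* is a NOT, CNOT or Toffoli gate, or a diagonal sign gate on at most three bits. Basic gates preserve flatness.

**Lemma IV.2.** *A circuit of $M$ basic gates on at least four bits can be refined into $T=O(M/\eta)$ elementary gates, with all but the last $\eta T$ equal to the identity, so that the following hold for every flat table $a$.*

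1. *The operators $\mathrm{Hist}(a^e)$ are Kraus operators of a unital channel. It is unitary if $a$ takes values $\pm1$.*
2. *Its data are computable in polynomial time from the eight-bit marginals of the tables that occur between basic gates.*

*All gate entries lie in $\mathbb Q(\cos\frac\pi8)$.*

*Proof.* Let $J=XZ$. For $i\ne l$, the gate $\cos\theta\,Z_i+\sin\theta\,J_l$ is elementary, and multiplying it by $Z_i$ gives $e^{\theta Z_iJ_l}$. Conjugation by $e^{\frac\pi4(1-Z_i)J_l}$ sends $Z_l$ to $Z_iZ_l$. We therefore obtain $e^{\theta Z_{S'}J_w}$ for every product $Z_{S'}$ of at most three $Z$ operators and every bit $w\notin S'$.

A sign gate $(-1)^\chi$, with $\chi$ Boolean, equals $e^{\pi\chi J_w}$ for any fourth bit $w$. The Fourier expansion of $\chi$ factors it into the gates just constructed, with angles in $\frac\pi8\mathbb Z$. Hadamard conjugation gives the other basic gates. Thus each basic gate is a product of $O(1)$ elementary gates on a set $S$ of four bits.

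After each elementary factor, run through a closed Gray code on $S$. Use sixteen bit flips, with an identity gate between consecutive flips. If the factor produces the table $a'$, this block of 32 steps produces each translate $a'(\cdot+s)$, $s\in\{0,1\}^S$, exactly twice. Since $a'$ is the image of a flat table under an orthogonal map on $S$,
$$\sum_{s\in\{0,1\}^S}|a'(p+s)|^2=16\quad\text{for every }p.$$

Prepend the required identity gates. Then $\sum_{j=1}^T|a_j(p)|^2=T$. Both $a_0$ and $a_T$ are flat, so $\sum_t|b_t(p)|^2=2T$. The tables $b_t^e$ are real scalars, so the cross terms in (2) vanish. The operators $\mathrm{Hist}(a^e)$ are therefore Hermitian with squares summing to $I$. This proves the first claim.

In a two-site marginal, a term $|\gamma_s\rangle\langle\gamma_t|$ survives only if the two strings agree on every discarded clock site. There are three cases.

- With no clock site retained, $s=t$.
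- With one retained, $s$ and $t$ belong to the same step.
- With two retained, they belong to at most two consecutive steps, and no table site is retained.

In each case, $b_s$ and $b_t$ arise by known operators from a single table between basic gates. These operators and the retained table sites involve at most eight bits. This proves the second claim. ∎

## V. Conclusion

Fitting a channel to two-qubit shadow data is qq-QAM-complete, while fitting a unitary is NEXP-complete. Equation (2) explains the difference. Unitarity imposes exponentially many nonlinear conditions on a history, and local data suffice to make those conditions verify an exponentially long proof.

These are worst-case results. The unitaries in the reduction need not have small circuits, so reconstruction within a structured model of the device may still be efficient. The complexity at constant precision remains open.

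## Appendix A: An Affine Proof System with Matrix Soundness

Throughout Appendices A–C, fix $L\in\mathrm{NEXP}$ and an input $x$ of sufficiently large length $N$. We identify bits with signs when convenient.

Two projective measurements $\{E_a\}$ and $\{F_b\}$ are compared under the joint distribution $\tau(E_aF_b)$. For Hermitian unitaries $R$ and $R'$, the outcomes differ with probability $\|R-R'\|^2/4$.

We first recall three published results in the forms we use.

**Theorem A.1** (Ben-Sasson and Viola [17]). *In polynomial time one can compute affine maps $q_1,\dots,q_A:\mathbb F_2^r\to\mathbb F_2^m$ and a Boolean circuit $\Phi$ with the following property. If $x\in L$, some Boolean function $\pi$ satisfies $\Phi(\pi(q_1z),\dots,\pi(q_Az))=1$ for all $z$. If $x\notin L$, every $\pi$ does so for at most half of all $z$.*

By appending zeros we may assume $m\ge N$.

**Theorem A.2** (Ji, Natarajan, Vidick, Wright and Yuen [19], for the code of affine functions). *Let $\mathbb F$ be a finite field. Consider projective measurements on one finite-dimensional space:*

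- *$A^u$, giving a value at $u\in\mathbb F^m$;*
- *$B^\ell$, giving an affine function on an axis-parallel line $\ell$;*
- *$P^{u,v}$, giving values at $u$ and $v$.*

*Suppose $B^\ell$ agrees with $A^u$ except with probability $\epsilon$, for uniform $\ell$ and $u\in\ell$. Suppose $P^{u,v}$ agrees with each of $A^u$ and $A^v$ except with probability $\epsilon$, where $j\in\{1,\dots,m\}$ is uniform and $u,v$ are uniform subject to sharing their first $m-j$ coordinates.*

*Then some projective measurement with multilinear polynomials as outcomes agrees with $A^u$ at a uniform $u$, except with probability $Cm^C(\epsilon^c+|\mathbb F|^{-c}+2^{-cm})$. Here $C,c>0$ are universal constants.*

**Theorem A.3** (de la Salle [20]). *If a POVM satisfies $\sum_i\tau(E_i^2)\ge1-\delta$, then some projective measurement on the same space satisfies $\sum_i\|E_i-P_i\|^2\le9\delta$.*

An *affine system* is a list of affine maps $q_i$ over $\mathbb F_2$, whose images are pairwise equal or disjoint, together with a circuit $\Phi$. A *$\xi$-model* consists of a matrix $\pi(v)$ for each address $v$, and commuting Hermitian unitaries $R_1(z),R_2(z),\dots$ for each $z$, such that:

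- $\mathbb E_z\|R_i(z)-\pi(q_iz)\|^2\le\xi$ for every $i$;
- for uniform $z$, the joint measurement of the $R_i(z)$ in the maximally mixed state violates $\Phi$ with probability at most $\xi$.

The next lemma follows the strategy of Ito and Vidick [18] while keeping all queries affine.

**Lemma A.4.** *In polynomial time one can compute an affine system that has a perfect Boolean assignment if $x\in L$ and no $\xi_0$-model otherwise, where $\xi_0=1/\mathrm{poly}(N)$.*

*Proof.* Start from Theorem A.1. Take a field $\mathbb F$ of characteristic two and polynomial size greater than $m+1$. The new assignment holds the bits of a function $\mathbb F^m\to\mathbb F$. The random string is $\omega=(z,u,v,w)$ with $u,v,w\in\mathbb F^m$. The new circuit does the following.

1. It reads every axis-parallel line through $u$ and checks that the values on it are affine.
2. For each $j$, it reads the point formed from the first $m-j$ coordinates of $u$ and the last $j$ of $v$.
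3. For each $i$, it reads $q_iz+\lambda w$ at $m+1$ fixed nonzero values of $\lambda$ and interpolates to $\lambda=0$. It checks that the results are bits accepted by $\Phi$.

Every point read is uniform and is an $\mathbb F_2$-affine function of $\omega$. Hence this is an affine system. If $x\in L$, the multilinear extension of a correct proof always passes.

Suppose there is a $\xi_0$-model. For each question in Theorem A.2, sample a string $\omega$, together with $j$ for a pair question, conditioned on producing that question. Answer with the corresponding part of the measurement for $\omega$. Replace non-affine line answers by zero.

Two observables for the same address are both close to its matrix $\pi$. So we can fix the samples to make all test errors $O(\xi_0\log|\mathbb F|)$, along with the mean-square distances from the bits of $A^u$ to $\pi$. Theorem A.2 gives a global measurement $G$, with some error $\zeta$. At a uniform point, each bit of $G$ has mean-square distance $O(\zeta+\xi_0\log|\mathbb F|)$ from $\pi$.

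Now compare $G$ with the measurement for a uniform $\omega$. Except with probability
$$O\big(Am\log|\mathbb F|\,(\zeta+\xi_0\log|\mathbb F|)\big),$$
check 3 passes and every bit it reads agrees with $G$. Choose $|\mathbb F|$ and then $1/\xi_0$ polynomially large so that this probability is below $1/2$.

A multilinear polynomial has degree at most $m$ on every line, so the interpolation then returns its values at the points $q_iz$. The outcome distribution of $G$ does not depend on $\omega$. Some outcome therefore gives a Boolean proof accepted with probability above $1/2$, after its non-Boolean values are replaced arbitrarily. Thus $x\in L$. ∎

## Appendix B: Reduction to Autocorrelations

Let $\iota_j$ be permutations of a Boolean cube, with targets $\theta_j\in\{0,1\}$. A *vector solution* is a flat table $f$ with $\langle f,f\circ\iota_j\rangle=\theta_j$ for all $j$. A *matrix $\xi$-solution* is a unitary-valued table satisfying, for all $j$,
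$$|\mathrm{Re}\langle f,f\circ\iota_j\rangle-\theta_j|\le\xi,\qquad \|f^\dagger(f\circ\iota_j)-(f\circ\iota_j)^\dagger f\|\le\xi. \tag{B1}$$
The second condition will come from the cross terms in (2).

**Lemma B.1.** *In polynomial time one can compute targets $\theta_j$ and circuits of multiply controlled NOT gates for permutations $\iota_j$ such that:*

1. *A vector solution always exists.*
2. *If $x\in L$, a solution with values $\pm1$ exists.*
3. *If $x\notin L$, no matrix $\xi$-solution exists, where $\xi=1/\mathrm{poly}(N)$.*

*Proof.* **Linear equations.** Take the system of Lemma A.4 and call its random string $z$. A *private* variable has an address consisting of a new tag and all of $z$.

Using private variables for the wires, express $\Phi$ as a 3CNF. Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by the clauses
$$x_1\vee x_2\vee x_3,\qquad \neg x_i\vee\ell_i\vee w,\qquad \neg x_i\vee\ell_i\vee\neg w\quad(i=1,2,3),$$
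with $x_i$ and $w$ private. Every clause now involves three distinct addresses for every $z$.

Represent true by $+1$, and introduce one global variable $e$ with intended value $+1$. A clause $\ell_1\vee\ell_2\vee\ell_3$ holds exactly when there are private signs $a,b,c,d$ with
$$-\ell_1+a+b+e=0,\qquad b+\ell_2+c+e=0,\qquad c+d-\ell_3+e=0.$$
For each variable $y$, add a private $y'$ and the equation $y+y+y'+y'=0$, and write $y'$ for $-y$. Every equation now says that four variables sum to zero.

These equations always have a solution in real unit vectors. Assign orthonormal vectors to $e$ and to all addresses of the queries and of the 3CNF. For a given clause and $z$, consider the uniform distribution on the four assignments with an odd number of true literals. The functions $1,\ell_1,\ell_2,\ell_3$ are an orthonormal basis of its $L^2$ space. Map them isometrically to the assigned vectors, with the signs of the literals. Extending each of the four assignments to $a,b,c,d$ defines four sign functions. Their images are unit vectors satisfying the three equations. Finally, set $y'=-y$.

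**Tests.** Repeat equations until their number is a power of two. Label the variable occurrences by $o\in\mathbb F_2^b$, with the last two bits giving the position within an equation. Let $q_o$ be the address map of occurrence $o$. The cube has coordinates $(o,s,z)$ with $s\in\mathbb F_2^b$. The tests are as follows.

- (a) Flip one bit of $s$. The target is 1.
- (b) Add the last two bits of $s$ to those of $o$. The target is 0.
- (c) Add $s$ to $o$. The target is 0.
- (d) For one value of $o$, translate $z$ by a basis vector of the kernel of the linear part of $q_o$. The target is 1.
- (e) For $o\ne o'$ with equal images, choose an affine bijection $\phi$ with $q_{o'}=q_o\circ\phi$, and exchange $(o',s,z)$ with $(o,s,\phi z)$. The target is 1.

Gaussian elimination gives polynomial-size circuits for all of these. If $\pi$ solves the equations, then $f(o,s,z)=\pi(q_oz)$ meets every target. In (b) and (c), the autocorrelation is the squared norm of an average that vanishes. This proves claims 1 and 2.

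**Soundness.** Let $f$ be a matrix $\xi$-solution. Call a quantity *small* if it is at most $\mathrm{poly}(N)\xi^c$ for a constant $c>0$. Write $\approx$ for small root-mean-square distance over $z$. There are only polynomially many values of $o$ and $s$, so fixing them preserves smallness.

A test with target 1 gives $\|f-f\circ\iota\|^2\le2\xi$. By (a), $f(o,s,z)\approx u_o(z):=f(o,0,z)$. By (d) and the triangle inequality, $u_o$ is close to its average over the fibers of $q_o$. Define $\pi(v)$ by this average, using one occurrence for each image. By (e), $u_o(z)\approx\pi(q_oz)$ for every $o$.

The matrix $\pi(e)$ is close to a unitary. Left multiplication by a fixed unitary preserves (B1), so we may assume $\pi(e)\approx I$. By (b), the sum of the four $u_o$ in each equation is small.

The second condition in (B1), applied to (c), gives $u_o^\dagger u_{o'}\approx u_{o'}^\dagger u_o$ for all $o,o'$. Taking $o'$ to be an occurrence of $e$ shows $u_o\approx u_o^\dagger$. Hence
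$$u_o^2\approx I,\qquad u_ou_{o'}\approx u_{o'}u_o.$$

We round these matrices to commuting ones by a Fourier argument in the manner of Gowers and Hatami [25]. Fix $z$. For a binary vector $t$, let $u(t)=\prod_ou_o^{t_o}$ in a fixed order, and put
$$\delta=\max_{t,t'}\|u(t)u(t')-u(t+t')\|.$$
Reordering takes polynomially many moves, so $\delta$ is small in mean square over $z$.

For each character $\chi$, set $\hat u_\chi=\mathbb E_t\chi(t)u(t)$. The operators $E_\chi=\hat u_\chi\hat u_\chi^\dagger$ form a POVM, and
$$w(t):=\sum_\chi\chi(t)E_\chi=\mathbb E_{t'}u(t+t')u(t')^\dagger$$
is within $\delta$ of $u(t)$. Parseval's identity gives $\sum_\chi\tau(E_\chi^2)\ge1-2\delta$. Theorem A.3 then gives a representation $R(t)=\sum_\chi\chi(t)P_\chi$ with $\mathbb E_t\|R(t)-w(t)\|^2\le18\delta$. Since $R(t)=\mathbb E_{t'}R(t+t')R(t')^\dagger$, it follows that $\|R(t)-u(t)\|=O(\sqrt\delta)$ for every $t$.

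We have obtained commuting Hermitian unitaries $R_o(z)\approx u_o(z)$. Except with small probability, their joint outcome sets $e=1$, gives equal values to all occurrences of each variable, and satisfies every equation. It then satisfies $\Phi$. For sufficiently small inverse-polynomial $\xi$, this is a $\xi_0$-model, so $x\in L$. ∎

## Appendix C: Proof for Unitary Processes

**Theorem C.1.** *For each $L\in\mathrm{NEXP}$ there is a constant $K$ with the following property. From $x$ one can compute in polynomial time the exact data $\nu$, with entries in $\mathbb Q(\cos\frac\pi8)$, of a unital channel on $n_0=\mathrm{poly}(N)$ qubits. If $x\in L$, these are also the data of a unitary. If $x\notin L$, they are at distance at least $N^{-K}$ from the data of every finite-bath channel.*

The reduction must compute $\nu$ without knowing a solution. As in Refs. [5,21], we arrange that local marginals reveal nothing about it. Here secret-shared masks [22] suffice.

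*Proof.* **The circuit.** Take the tests of Lemma B.1 and add $\iota_0=\mathrm{id}$ with $\theta_0=1$. Write $z$ for a point of their cube, and represent it by nine shares, $z=z^{(1)}+\dots+z^{(9)}$. Extend $\iota_j$ so that it acts on this sum and fixes shares 2 through 9.

Add a control bit $h$. The controlled permutation $\iota_j^h$ has a polynomial-size circuit of NOT, CNOT and Toffoli gates. The circuit uses work bits $d$ whose initial values are arbitrary and are restored (Ref. [24], Lemma 7.2).

Let $y=(h,z^{(1)},\dots,z^{(9)},d)$. Add nine keys $k^{(r)}$, each as long as $y$, and define the mask
$$\Delta(y,k)=\prod_{r=1}^9(-1)^{k^{(r)}\cdot y}.$$
For a NOT, CNOT or Toffoli gate $G$ on $y$, implement $\Delta G\Delta$ by applying $G$ and then the nine signs $(-1)^{k^{(r)}\cdot(y+Gy)}$. Each sign is a basic gate.

For each $j$ in turn, the circuit does the following.

1. It applies the masked circuit for $\iota_j^h$.
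2. It removes the nine mask factors involving $h$, one at a time.
3. It undoes these operations in reverse order.

Refine this circuit by Lemma IV.2, with $\eta$ chosen below. Let $t_j$ be the time at which step 2 ends for test $j$, and put $C_j=W_{t_j}\cdots W_1$. If $\Delta'$ is the mask without its $h$ factors, then for every table $g$,
$$C_j(\Delta g)=\Delta'\cdot(g\circ\iota_j^h). \tag{C1}$$

**Completeness and computation of the data.** Given a vector solution $f$, start from the flat table $a=\Delta\cdot f(z)$. Between basic gates, the table has the form
$$g(y)\prod_r(-1)^{k^{(r)}\cdot\phi_r(y)}$$
with $g$ flat. Consider an entry of its marginal on a set $S$ of at most eight bits. This entry compares strings $(y,k)$ and $(y',k')$ that agree outside $S$. Some key $k^{(r)}$ is disjoint from $S$, and averaging over it gives zero unless $\phi_r(y)=\phi_r(y')$.

During a masked gate $G$, each $\phi_r$ is the identity or $G$. So only $y=y'$ contributes, and $g$ cancels. What remains is the average of a known sign depending on $O(1)$ bits.

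While the mask on $h$ is being removed or restored, each $\phi_r$ is the identity or sets $h$ to zero. The only new case is that $y$ and $y'$ differ exactly in $h$. The entry then contains $\langle f(z),f(\iota_jz)\rangle$ times a known sign on $O(1)$ bits. A bit of a share enters this sign only if one of its key bits lies in $S$. Hence some share neither meets $S$ nor enters the sign. Averaging over that share replaces the inner product by $\theta_j$.

All eight-bit marginals are therefore efficiently computable and independent of $f$. By Lemma IV.2, so are the data $\nu$ of the resulting unital channel. If $x\in L$, a solution with values $\pm1$ gives a unitary with the same data.

The vector $\nu$ assigns expectation zero to the operator $H$ of Lemma IV.1. By (C1), it assigns expectation $\theta_j$ to the two-site operator
$$M_j=2T\,|Y\rangle\langle Y|_{t_j}\otimes X_h .$$

**Soundness.** Suppose a unitary $U$ on the system and a finite bath has data within $\beta$ of $\nu$. Let $\mathrm{Hist}(a)$ be its orthogonal projection onto the space of histories. Then $\|a\|\le1$, and Lemma IV.1 gives
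$$\epsilon:=\|U-\mathrm{Hist}(a)\|\le\mathrm{poly}(n_0)\sqrt\beta.$$

The operator $\Gamma=(2T)^{-1/2}\sum_t\gamma_t$ is unitary. All but a fraction $\eta$ of the $b_t$ equal $a$, so
$$\|U-\Gamma\otimes a\|\le\kappa:=\epsilon+2\sqrt\eta.$$
A polar factor is a nearest unitary in this norm. Taking polar factors pointwise gives a unitary-valued table $u$ with $\|u-a\|\le\kappa$.

Set $\delta=\mathrm{poly}(n_0)\beta+4T\epsilon+4\kappa$. The expectations of the $M_j$ give
$$|\langle C_ju,X_hC_ju\rangle-\theta_j|\le\delta. \tag{C2}$$

Unitarity of $U$ gives $\|\mathrm{Hist}(a)^\dagger\mathrm{Hist}(a)-I\|_1\le2\epsilon$. The operators $I$ and $\gamma_s\gamma_t$, $s<t$, are distinct Pauli strings up to phase. Extracting the coefficient of one of them does not increase $\|\cdot\|_1$. The coefficient of $\gamma_1\gamma_{2t_j}$ in (2) therefore yields
$$\|u^\dagger(C_ju)-(C_ju)^\dagger u\|_1\le4T\epsilon+4\kappa\le\delta. \tag{C3}$$
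The expression inside this norm has operator norm at most 2, so its squared $\|\cdot\|$ norm is at most $2\delta$.

Let $g_0$ and $g_1$ be the restrictions of $\Delta u$ to $h=0$ and $h=1$. By (C1), the inner product in (C2) equals $\mathrm{Re}\langle g_0,g_1\circ\iota_j\rangle$. The case $j=0$ gives $\|g_0-g_1\|^2\le2\delta$. Together with (C3) on the half-cube $h=1$, this shows that $g_1$ satisfies (B1) with error $3\sqrt\delta$, provided $\delta\le1$.

The extended permutations fix shares 2 through 9, the work bits and the keys. Take the direct sum of $g_1$ over all their values. The result is a matrix $3\sqrt\delta$-solution on the original cube.

Choose $\eta=(\xi^2/160)^2$, which fixes $T$ and $n_0$. Then choose $\beta=N^{-K}$ small enough that $\delta\le\xi^2/9$. Lemma B.1 implies $x\in L$. ∎

*Proof of Theorem II.1.* Add idle qubits to the instance of Theorem C.1 until $n\ge N^{K/\gamma}$, and round the data to precision $2^{-n}$. Restricting a finite-bath channel to the original $n_0$ qubits gives another finite-bath channel. Soundness therefore holds at distance $n^{-\gamma}$.

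For membership in NEXP, guess the matrix of a unitary with polynomially many bits per entry. Check that it is unitary to that precision and compute its data. For mixed-unitary channels, Carathéodory's theorem shows that $O(n^2)$ unitaries suffice. ∎

## Appendix D: Proof for General Channels

We use the fact that an inverse-polynomial gap in a qq-QAM protocol can be amplified to exponentially small error [14]. Let $R$ be the verifier's EPR halves and $M$ the prover's message. By channel–state duality, the prover can prepare exactly those states on $RM$ whose marginal on $R$ is maximally mixed.

**Membership.** Let $d$ be the number of data coordinates. The verifier sends $B$ blocks of $n$ EPR halves and receives $n$ qubits per block. On each block it measures a uniformly random coordinate. It estimates each coordinate by $d/B$ times the sum of its outcomes, and accepts if the estimate $\hat\mu$ is within $(\alpha+\beta)/2$ of $\nu$.

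For polynomially large $B$, an honest prover fails with exponentially small probability. For any prover, $\mathbb E\hat\mu$ is the data vector of the average block marginal, which is a Choi state. In a negative instance, therefore, $\mathbb E\|\hat\mu-\nu\|_\infty\ge\beta$. This distance never exceeds $d+1$, so the rejection probability is at least $(\beta-\alpha)/(2d+2)$.

**A masked verifier.** For hardness, take a verifier with error $2^{-N}$, built from Hadamard, $\mathrm{diag}(1,e^{i\pi/4})$ and CNOT gates. We mask it using Kilian's randomization of group products [22].

Introduce a register $R'$ of the same size as $R$. Give each qubit of $R'$, $M$ and the ancillas twelve key registers with values in $\{I,X,Z,XZ\}$. Its *pad* is their ordered product. In the honest initial state, $R'$ and all keys are maximally mixed, the ancillas are zero, and $M$ is already padded.

The circuit swaps $R$ with $R'$. It then pads $R'$ and the ancillas one key at a time, runs the verifier on the padded registers, and removes the pad from the output qubit.

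To run a verifier gate $G$, let $\mathcal G$ be the group generated by $G$ and the operators $X,Z$ on its qubits. For each of the three gates, $|\mathcal G|$ is a power of two. The Hadamard gate gives the dihedral group of order 16. The other two give monomial groups with eighth roots of unity as entries and permutation groups of order 2 or 8.

Take twelve fresh key registers $g_1,\dots,g_{12}\in\mathcal G$, and let $P$ be the pad on the qubits of $G$.

1. Apply $g_1,\dots,g_{12}$ to these qubits, one at a time.
2. Replace $g_1$ by $g_1'=g_1PG^{-1}P^{-1}$, multiplying by one factor at a time.
3. Undo $g_{12},\dots,g_2,g_1'$, one at a time.

Since $g_1P=g_1'PG$, the net operation is $PGP^{-1}$. Each individual operation touches at most three registers, counting a work qubit as a register.

Between operations, every marginal on at most ten registers is known. Key updates are permutations, so the keys stay independent and uniform. In steps 1 and 3, each padded qubit has an unobserved Pauli key that depolarizes it. In step 2, an unobserved $g_i$ with $i\ge2$ depolarizes the qubits of $G$, and Pauli keys depolarize the rest. All these marginals are thus maximally mixed.

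During the initial swap and padding, $M$ is depolarized by its keys, and the remaining state is a known product of constant-size pieces. During the final unpadding, all other qubits are depolarized. In a positive instance, the logical output qubit is then within $2^{-\Omega(N)}$ of $|1\rangle$, and we use $|1\rangle$ in the computation.

**The data.** Decompose each operation, on its own qubits, into one-qubit gates and gates $(Z_i+iZ_l)/\sqrt2$. The latter is locally equivalent to a controlled-$Z$ gate, so an exact constant-size decomposition exists. Prepend identities until they make up a fraction $1-\eta$ of the gates $W_1,\dots,W_T$, for a small constant $\eta$.

Form the ordinary history state with unary clock $|1^t0^{T-t}\rangle$ [15]. Its marginal on $R$ is maximally mixed, because only the swaps touch $R$ and they act on the maximally mixed state of $RR'$. Regard $R$ as input qubits and everything else as output qubits. Add uncorrelated, maximally mixed inputs to equalize the two counts. The result is a Choi state.

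A two-site marginal involves only times differing by at most two. It is therefore determined by marginals on at most ten registers between operations: six for two consecutive operations and four for the observed qubits. We can thus compute a vector $\nu$, rounded into $[-1,1]$, that in a positive instance is within $2^{-\Omega(N)}$ of the data of this channel.

Consider the following operators, with fixed virtual clock bits $c_0=1$ and $c_{T+1}=0$:

- $|01\rangle\langle01|$ on each pair of adjacent clock qubits;
- $\sum_t\big(|10\rangle\langle10|_{t-1,t}+|10\rangle\langle10|_{t,t+1}-|1\rangle\langle0|_t\otimes W_t-|0\rangle\langle1|_t\otimes W_t^\dagger\big)$;
- $(T+1)|0\rangle\langle0|_{c_1}\otimes|1\rangle\langle1|$ for each ancilla;
- $(T+1)|1\rangle\langle1|_{c_T}\otimes|0\rangle\langle0|_{\rm out}$.

Each is a sum of two-qubit terms, so $\nu$ assigns it a value. In a positive instance, all these values are exponentially small. If one exceeds $\beta$ in modulus, the reduction outputs a fixed negative instance. Otherwise it outputs $\nu$.

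**Soundness.** Suppose a channel has data within $\beta$ of $\nu$. By the first family of operators, its Choi state is within trace distance $\mathrm{poly}(n)\sqrt\beta$ of a state with a legal clock. On legal clock states, the second operator compresses to the usual propagation Hamiltonian, whose gap is $\Omega(T^{-2})$ [15]. The Choi state is therefore within $\mathrm{poly}(n)\beta^{1/4}$ of the history of some initial state $\sigma$.

The last two families show that $\sigma$ has zero ancillas and is accepted, each up to error $\mathrm{poly}(n)\beta^{1/4}$. Trace preservation and the initial identity gates show that $\sigma_R$ is within $\eta+\mathrm{poly}(n)\beta^{1/4}$ of maximally mixed.

Remove the pad from $M$ by the key-controlled unitary, which leaves $\sigma_R$ unchanged. The original verifier accepts the resulting state with the same probability as the masked circuit accepts $\sigma$. By Uhlmann's theorem, its marginal on $RM$ is close to a state whose marginal on $R$ is exactly maximally mixed.

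For a sufficiently small constant $\eta$ and inverse-polynomial $\beta$, this gives a prover accepted with probability above $1/2$. The instance is therefore positive, which proves Theorem II.2. ∎
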